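# Adaptive Tracking with Time-Varying State and Input Constraints Revealed Online: Sharp Competitive Rates for Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** An uncertain linear plant must track a reference within an error envelope $\phi_e(t)$, using inputs from a time-varying convex set of size $\phi_u(t)$. The controller sees the reference and the constraints only as they occur. We compare it with an input chosen in hindsight, with full knowledge of the plant and of all signals. We assume that the state is measured, the input matrix is known, and the system matrix lies in a known compact set of matrices that can be stabilized faster than $\phi_e$ shrinks. Whenever some hindsight input meets both constraints, a saturated linear feedback with finitely many gain switches keeps the error and the input excess below $\Gamma\phi_e(t)$. The excess is zero if the open-loop plants already decay faster than the envelope. We then determine how the best factor $\Gamma$, over all controllers without preview, grows with a bound $R$ on $\phi_u/\phi_e$. It stays bounded if and only if the input sets are polytopes with facet normals from one finite list. With at least two inputs, it has exact order $R^{1/3}$ for a norm bound and for every other fixed semialgebraic shape that is not a polytope. It has exact order $R^{1/2}$ when the shape can change arbitrarily.

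## I. Introduction

Barrier Lyapunov functions allow a controller to respect state constraints without online optimization [2], [3]. Ghosh and Bhasin [1] combine them with a time-varying saturation, so that both the tracking error and the input of a model reference adaptive controller are subject to envelopes. One of their motivations is an actuator that weakens during operation. Their controller uses no future value of the reference or the envelopes. It comes with a worst-case feasibility inequality which, as they note, can demand more than the actual run needs. This leads to a basic question: *if the constraints can be met at all, how nearly can they be met by a controller that knows neither the plant nor the future?*

Funnel control and prescribed performance control deal with saturation through sufficient input levels [4], [8], or by modifying the envelope or the reference [5]–[7]. Exact feasibility conditions are available for a particular barrier-based governor [9]. These results do not compare a run with the best input for that same run. Competitive control [10] does, but for quadratic costs without hard constraints.

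The closest earlier result comes from pursuit games. Rote [11] considered two players with simple motion and equal speed limits, where the pursuer sees the evader up to a bounded error. For the Euclidean speed limit their distance can grow like the cube root of time, whereas for a polyhedral limit it can be kept bounded. Related bounds hold for polyhedral Skorokhod maps [12], [13] and piecewise constant gradient flows [14]. The contrast between balls and polytopes is therefore Rote's. We show that it governs constrained tracking for uncertain linear plants, and we extend it to a classification of input sets.

### A. Contributions

The following results hold under Assumption 1 below.

1. We give a controller whose only feasibility hypothesis is the necessary one, namely that some input meets the constraints (Theorem 1). The plant may be unstable and underactuated. No matching condition is needed, and no bound on the reference, the disturbance or the rate of change of the input limit.
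2. We prove that the loss against hindsight is bounded exactly for polyhedral input limits. We obtain the exact orders $R^{1/3}$ and $R^{1/2}$ described above, and the upper bound $R^{1/3}$ for every fixed convex shape (Theorem 2). The lower bounds hold for each fixed, known plant.
3. For the norm constraints of [1], we determine the order of tightening of the error envelope that turns feasibility in hindsight into exact constraint satisfaction. Plants that do not decay faster than the envelope also need an input reserve (Corollary 1).

To our knowledge, the necessity of polyhedrality, the bound for every fixed shape and the exponent $1/2$ are new even for simple motion.

### B. Notations

The Euclidean norm is $\|\cdot\|$, and $\mathbb B$ is the closed unit ball of $\mathbb R^m$. A *body* is a compact convex set with nonempty interior. For a body $U$, let $h_U(p)=\max_{v\in U}p^\top v$, and let $\operatorname{sat}_U(v)$ be the point of $U$ nearest to $v$. This is radial saturation for a ball and componentwise clipping for a box.

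For $P\succ0$, let $\langle x,y\rangle_P=x^\top Py$. The corresponding norm, distance and projection onto a closed convex set $K$ are $\|\cdot\|_P$, $\operatorname{dist}_P$ and $\Pi_K$. We write $B^\dagger=(B^\top B)^{-1}B^\top$. The symbol $\asymp$ means equality up to positive factors independent of $R$.

## II. Problem Formulation and Preliminaries

### A. Problem Statement

Consider the plant
$$
\dot x=Ax+Bu+d,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}
$$
The matrix $B$ is known and has full column rank. The disturbance $d$ is an arbitrary integrable signal.

**Assumption 1.** The unknown matrix $A$ lies in a known nonempty compact set $\mathcal A$. For a given $\lambda\ge0$, the pair $(A+\lambda I,B)$ is stabilizable for every $A\in\mathcal A$.

We call $\mathcal A$ *stable* if $A+\lambda I$ is Hurwitz for every $A\in\mathcal A$.

The reference $x_r$ is any continuous signal, for example the state of a reference model $\dot x_r=A_rx_r+B_rr$. With $e=x-x_r$, the constraints are
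$$
\|e(t)\|\le\phi_e(t),\qquad u(t)\in\phi_u(t)U(t). \tag{2}
$$
Here $\phi_e>0$ is continuous and $\phi_u\ge0$ is piecewise continuous. The shape $U(t)$ is piecewise continuous in the Hausdorff metric and belongs to a known nonempty family $\mathcal F$ of bodies contained in $\mathbb B$. The input constraint of [1] corresponds to $\mathcal F=\{\mathbb B\}$. The controller measures $e_m=e+\eta$, where the noise $\eta$ is continuous and $\|\eta\|\le\phi_e$.

A *scenario* consists of $A$, $x(0)$ and the signals $x_r,d,\eta,\phi_e,\phi_u,U$ on an interval $[0,T]$. The controller is not told $T$, and no constant below depends on $T$. A scenario is *feasible* if the following holds.

**(F)** There is a measurable input $u^\star$ whose trajectory $x^\star$, started at $x(0)$, satisfies (2) on $[0,T]$.

The input $u^\star$ may depend on the whole scenario. Hence (F) is necessary for any controller to meet (2). We write $e^\star=x^\star-x_r$ and $u^\star=\phi_uw^\star$ with $w^\star(t)\in U(t)$.

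### B. Classes of Input Sets

We distinguish four cases and attach an exponent $\beta$ to each.

- **Case 1 (polyhedral), $\beta=0$.** There is one matrix $G$ such that each $U\in\mathcal F$ equals $\{v:Gv\le b\}$ for some $b$. This includes all boxes, and every family when $m=1$.
- **Case 2 (round), $\beta=1/3$.** There is $r_0$ with the following property. If $U\in\mathcal F$, $\|g\|=1$ and $w$ maximizes $g^\top v$ over $U$, then $U\subset w-r_0g+r_0\mathbb B$. This includes $\{\mathbb B\}$.
- **Case 3 (fixed shape), $\beta=1/3$.** The family consists of one arbitrary body.
- **Case 4 (general), $\beta=1/2$.** The family is arbitrary.

### C. Competitive Ratio

A *controller without preview* is a deterministic rule that produces an integrable input from the present and past values of $e_m,x_r,\phi_e,\phi_u,U$. In particular, scenarios that agree on $[0,t)$ receive the same input on $[0,t)$.

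Let $R\ge1$. Consider all feasible scenarios in which $\phi_e$ is Lipschitz and
$$
\dot\phi_e\ge-\lambda\phi_e,\qquad \phi_u\le R\phi_e .
$$
A controller *achieves the ratio* $\gamma$ if, in all these scenarios and for almost all $t$,
$$
\|e\|\le\gamma\phi_e,\qquad \operatorname{dist}(u,\phi_uU)\le\gamma\phi_e. \tag{3}
$$
Let $\Gamma(R)$ be the infimum of the achievable ratios. Let $\Gamma_0(R)$ be the same infimum when the second inequality is replaced by the exact constraint $u\in\phi_uU$. Since a feasible scenario can have $\|e(0)\|=\phi_e(0)$, we have $1\le\Gamma(R)\le\Gamma_0(R)$.

## III. Constrained Controller Design

The design has a saturated term, which competes with $u^\star$, and a switching rule, which deals with the unknown $A$. It uses a Lipschitz scale function $\rho$, available online, such that
$$
\dot\rho\ge-\lambda\rho,\qquad \rho\ge\phi_e\max\{1,\phi_u/\phi_e\}^{\beta}. \tag{4}
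$$
For the scenarios of Section II-C one can take $\rho=R^\beta\phi_e$.

### A. Saturated Control Law

By Assumption 1, each $A\in\mathcal A$ admits a gain and a strict Lyapunov inequality, which persists in a neighborhood of $A$. Compactness therefore gives $\alpha>0$ and pairs $(F_j,P_j)$, $j=1,\dots,J$, with $P_j\succ0$, such that each $A\in\mathcal A$ satisfies
$$
\langle y,(A+BF_j+\lambda I)y\rangle_{P_j}\le-\alpha\|y\|_{P_j}^2\quad\text{for all }y \tag{5}
$$
for at least one $j$. Such an index is *valid* for $A$. If $\mathcal A$ is stable, we take every $F_j=0$.

While index $j$ is in use, apply
$$
u=F_je_m+\phi_uw, \tag{6}
$$
where
$$
w=\operatorname{sat}_{U(t)}\!\big(-B^\top P_je_m/\phi_e\big)\qquad\text{in Cases 1, 2 and 4}, \tag{7}
$$
$$
w=\arg\min_{v\in U}\|Bv+e_m/\rho\|_{P_j}\qquad\text{in Case 3}. \tag{8}
$$
Law (7) is a saturated form of classical Lyapunov min-max feedback [15], and it is explicit for balls and boxes. Law (8) is a saturation in the metric $B^\top P_jB$. Both are globally Lipschitz in $e_m$.

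In a feasible scenario, define
$$
y=\frac{x^\star-x}{\rho},\qquad \hat y=-\frac{e_m}{\rho},\qquad \epsilon=\frac{\phi_e}{\rho}\in(0,1].
$$
Then $\hat y-y=-(e^\star+\eta)/\rho$, so
$$
\|\hat y-y\|\le2\epsilon. \tag{9}
$$
The reference and the disturbance do not appear in the dynamics of $y$:
$$
\dot y=\Big(A+BF_j-\frac{\dot\rho}{\rho}I\Big)y+BF_j(\hat y-y)+\frac{\phi_u}{\rho}B(w^\star-w). \tag{10}
$$
The last term is the difficult one. Its coefficient can be arbitrarily large, and $w$ has no more authority than the unknown $w^\star$.

### B. Lyapunov Function Design

Put $\omega(\epsilon)=0$ in Case 1, $\omega(\epsilon)=\epsilon^2$ in Cases 2 and 3, and $\omega(\epsilon)=\epsilon$ in Case 4. By (4),
$$
\frac{\phi_u}{\rho}\,\omega(\epsilon)\le1. \tag{11}
$$

**Lemma 1.** Fix $P=P_j$. There are a constant $c$ and a radially unbounded function $V$, the maximum of finitely many $C^1$ functions, with the following property. Let $p$ be the gradient, with respect to $\langle\cdot,\cdot\rangle_P$, of any of these functions that attains the maximum at $y$. Then
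$$
\|p-y\|_P\le c,\qquad \langle p,B(w^\star-w)\rangle_P\le c\,\omega(\epsilon) \tag{12}
$$
for all $U\in\mathcal F$, $w^\star\in U$, $\epsilon\in(0,1]$ and $\hat y$ satisfying (9), where $w$ is given by (7) or (8).

*Proof.* For a closed convex set $K$, the function $\frac12\operatorname{dist}_P(y,K)^2$ is $C^1$, with gradient $y-\Pi_Ky$.

Let $s=B^\top Py$. Law (7) reads $w=\operatorname{sat}_U(B^\top P\hat y/\epsilon)$. By the projection inequality, $w$ maximizes $g^\top v$ over $U$, where
$$
g=B^\top P\hat y-\epsilon w,\qquad \|g-s\|\le c_0\epsilon,\qquad c_0=2\|B^\top P\|+1. \tag{13}
$$

*Case 1.* We use a construction of the kind employed for Skorokhod maps [12], [13]. Since $G$ is fixed, the unit edge directions of all members of $\mathcal F$ form a finite set $E=-E$. Let $\mathcal L$ consist of the subspaces spanned by subsets of $BE$, including $\{0\}$. Put
$$
\sigma=\min\{\operatorname{dist}_P(Ba,L):a\in E,\ L\in\mathcal L,\ Ba\notin L\}>0 .
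$$
With $b=\|B^\top P^{1/2}\|$, define
$$
\theta_0=0,\qquad \theta_{k+1}=\theta_k+\sigma^{-2}\big(b\sqrt{\theta_k}+c_0+1\big)^2,
$$
$$
V(y)=\tfrac12\max_{L\in\mathcal L}\big\{\operatorname{dist}_P(y,L)^2+\theta_{\dim L}\big\}.
$$

Let $L$ attain the maximum, and set $k=\dim L$, $p=y-\Pi_Ly$ and $q=B^\top Pp$. Comparing $L$ with $\{0\}$ gives $\|y-p\|_P^2\le\theta_k\le\theta_m$. Together with (13), this yields
$$
\|q-g\|\le b\sqrt{\theta_k}+c_0. \tag{14}
$$

Suppose that $a\in E$ and $q^\top a>0$. Then $Ba\notin L$, and $L'=L+\mathbb RBa$ satisfies
$$
\operatorname{dist}_P(y,L')^2=\|p\|_P^2-\frac{(q^\top a)^2}{\operatorname{dist}_P(Ba,L)^2}.
$$
Comparing $L$ with $L'$ gives
$$
q^\top a\ge\sigma\sqrt{\theta_{k+1}-\theta_k}=b\sqrt{\theta_k}+c_0+1.
$$
By (14), $g^\top a>0$. Thus every edge direction that increases $q^\top v$ also increases $g^\top v$.

The point $w$ is a convex combination of vertices that maximize $g^\top v$. No edge leaving such a vertex increases $g^\top v$, so none increases $q^\top v$. These vertices therefore maximize $q^\top v$, and $q^\top(w^\star-w)\le0$.

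*Case 2.* Let $K=\{z\in\operatorname{im}B:\|z\|_P\le b\}$, with $b$ to be chosen, and let $V=\frac12\operatorname{dist}_P(y,K)^2$. Then $\|p-y\|_P\le b$. The projection $y_B$ of $y$ onto $\operatorname{im}B$ satisfies
$$
B^\top Py_B=s,\qquad \|y_B\|_P^2=s^\top(B^\top PB)^{-1}s.
$$
The point $\Pi_Ky$ is the radial truncation of $y_B$. Hence $B^\top Pp=\vartheta s$ with $\vartheta\in[0,1]$, and $\vartheta=0$ unless $\|y_B\|_P>b$.

Choose $b$ so large that $\|y_B\|_P>b$ implies $\|s\|\ge c_0+1$. In that event $\|g\|\ge1$, and roundness gives
$$
s^\top(w^\star-w)\le r_0\Big(\|s\|-\frac{s^\top g}{\|g\|}\Big)\le\frac{r_0\|s-g\|^2}{2\|g\|}\le\frac{r_0c_0^2}{2}\,\epsilon^2 .
$$

*Case 3.* Let $K=BU$ and $V=\frac12\operatorname{dist}_P(y,K)^2$. Then $y-p\in K$ is bounded. Law (8) says that $Bw=\Pi_K\hat y$. With $\hat p=\hat y-\Pi_K\hat y$, the projection inequalities at $y$ and at $\hat y$ give
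$$
\begin{aligned}
\langle p,Bw^\star-Bw\rangle_P&\le\langle p,\Pi_Ky-\Pi_K\hat y\rangle_P\\
&\le\langle p-\hat p,\Pi_Ky-\Pi_K\hat y\rangle_P\le\tfrac14\|y-\hat y\|_P^2 .
\end{aligned}
$$
The last step holds because the two vectors in the inner product sum to $y-\hat y$. Now use (9). The same quadratic gain underlies the approximation of convex bodies by polytopes [17].

*Case 4.* Let $V=\frac12\|y\|_P^2$, so that $p=y$. By (13),
$$
s^\top(w^\star-w)\le(s-g)^\top(w^\star-w)\le2c_0\epsilon. \qquad\blacksquare
$$

### C. Adaptive Switching Law

**Lemma 2.** For each $j$ and $M$ there is a number $\Psi_j(M)\ge M$, independent of the scenario and of $\rho$, with the following property. Suppose that (F) and (4) hold and that a valid index $j$ is used on $[t_0,t_1]$. If $\|y(t_0)\|\le M$, then $\|y\|\le\Psi_j(M)$ on $[t_0,t_1]$.

*Proof.* Take $P$, $V$ and $c$ from Lemma 1. For almost every $t$, we have $\frac{d}{dt}V(y)=\langle p,\dot y\rangle_P$ with $p$ as in that lemma.

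If $\|y\|_P\ge c$, then $\langle p,y\rangle_P\ge0$, so replacing $-\dot\rho/\rho$ by $\lambda$ in (10) can only increase this derivative. By (5), (9), (11) and (12),
$$
\frac{d}{dt}V(y)\le-\alpha\|y\|_P^2+c'(1+\|y\|_P),
$$
where $c'$ is uniform over the bounded set $\mathcal A$. Hence $V$ is nonincreasing while $\|y\|$ exceeds some fixed radius $r_1$. It therefore never exceeds its maximum over the ball of radius $\max\{M,r_1\}$. Since $V$ is radially unbounded, this bounds $y$. ∎

We use threshold switching in the manner of Fu and Barmish [16]. Define offline
$$
M_0=2,\qquad M_j=\Psi_j(M_{j-1}+2)+3. \tag{15}
$$
Start with $j=1$. For $j<J$, move from $j$ to $j+1$ the first time that $\|e_m\|=M_j\rho$.

### D. Feasibility and Stability Analysis

**Theorem 1.** Let Assumption 1 hold, and let $\mathcal F$ fall under one of Cases 1–4, with exponent $\beta$. There is a constant $C$, depending only on $\mathcal A,B,\lambda,\mathcal F$, with the following property. For every scenario satisfying (F) and every $\rho$ satisfying (4), the controller (6)–(8), (15) gives
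$$
\|e(t)\|\le C\rho(t),\qquad \operatorname{dist}\big(u(t),\phi_u(t)U(t)\big)\le C\rho(t)\qquad\text{on }[0,T].
$$
If $\mathcal A$ is stable, then $u(t)\in\phi_u(t)U(t)$ exactly.

*Proof.* Between switches, the closed loop is globally Lipschitz in $x$ and integrable in $t$. There are at most $J-1$ switches, so a unique solution exists on $[0,T]$.

Since $y(0)=0$, we have $\|\hat y(0)\|\le M_0$. When index $j$ comes into use, $\|\hat y\|\le M_{j-1}$, and so $\|y\|\le M_{j-1}+2$. If $j$ is valid, Lemma 2 and (9) give $\|\hat y\|\le M_j-1$ for as long as $j$ is used. A valid index is therefore never left.

At least one index is valid, so $\|\hat y\|\le M_J$ throughout. It follows that $\|e\|\le(M_J+1)\rho$. Finally, $\phi_uw\in\phi_uU$, so the input excess is at most $\|F_j\|M_J\rho$. This is zero when $\mathcal A$ is stable. ∎

**Remark 1 (Matched uncertainty).** The plant class of [1] is contained in $\{A_r-BK:\|K\|\le\bar K\}$. Suppose that $P\succ0$ and
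$$
(A_r+\lambda I)^\top P+P(A_r+\lambda I)=-Q\prec0.
$$
Take $F=-kB^\top P$ with $k=\bar K^2/\lambda_{\min}(Q)$. With $s=B^\top Py$, twice the left side of (5) is at most
$$
-y^\top Qy+2\bar K\|s\|\|y\|-2k\|s\|^2\le-\tfrac12\lambda_{\min}(Q)\|y\|^2 .
$$
Thus $J=1$ suffices, and the controller is memoryless. The estimate is pointwise in time. The two bounds of Theorem 1 therefore also hold for $\dot x=A_rx+B(u+f(t,x))+d$, where $f$ is unknown, continuous and $\bar K$-Lipschitz in $x$.

## IV. Optimality of the Design

**Theorem 2.** Let Assumption 1 hold and let $R\ge1$.

(a) $\sup_R\Gamma(R)<\infty$ if and only if $\mathcal F$ is polyhedral.

(b) $\Gamma(R)=O(R^{1/3})$ for every fixed shape. If $m\ge2$ and $\mathcal F$ is round, or consists of one semialgebraic body that is not a polytope, then $\Gamma(R)\asymp R^{1/3}$.

(c) $\Gamma(R)=O(R^{1/2})$ for every family. If $m\ge2$ and $\mathcal F$ contains all centered ellipsoids in $\mathbb B$, then $\Gamma(R)\asymp R^{1/2}$.

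(d) If $\mathcal A$ is stable, then (a)–(c) also hold for $\Gamma_0$. If some $A\in\mathcal A$ has an eigenvalue with real part greater than $-\lambda$, then $\Gamma_0(R)=\infty$.

The lower bounds in (a)–(c) hold for each fixed $A$ known to the controller, with $d=\eta=0$ and constant $\phi_e,\phi_u$.

All the upper bounds follow from Theorem 1 with $\rho=R^\beta\phi_e$. The rest of this section proves the lower bounds.

### A. Reduction to a Game

Consider a game with position $z\in\mathbb R^m$, initially $0$. Each round has three steps.

1. An adversary announces a body $U\in\mathcal F$, a duration $\tau>0$ and a nonempty finite set $S\subset\tau U$ of diameter at most $1$.
2. The player chooses $b\in\tau U$.
3. The adversary chooses $a\in S$, and the position becomes $z+a-b$.

A strategy of the player is a function of the adversary's moves so far.

**Lemma 3.** Fix $A\in\mathcal A$. There is a constant $c_A$, depending only on $A$ and $B$, with the following property. Suppose that a controller without preview satisfies (3), with $\gamma\ge1$, in all feasible scenarios with this $A$, $d=\eta=0$, $\phi_e=1$ and $\phi_u=R$. Then the player can keep $\|z\|\le c_A\gamma$ in all plays of total duration at most $R$.

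*Proof.* Let $\kappa=\min\{1,e^{-\|A\|}/\|B\|\}$. Assign to round $k$ the interval $[t_{k-1},t_k)$ of length $\kappa\tau_k/R$, with $t_0=0$. Then $t_k\le1$. Let $\bar a_k$ be the mean of $S_k$, and put $a_0=\bar a_0=0$. On the $k$th interval set
$$
U(t)=U_k,\qquad u^\star=\frac{R}{\tau_k}a_k,\qquad v=\frac{R}{\tau_k}\big(\bar a_k+a_{k-1}-\bar a_{k-1}\big).
$$
Define the reference by $\dot x_r=Ax_r+Bv$, with $x_r(0)=x(0)=0$.

The function $\zeta(t)=\int_0^t(u^\star-v)$ is piecewise affine, with $\zeta(t_k)=\kappa(a_k-\bar a_k)$. Hence $\|\zeta\|\le\kappa$. Since $e^\star=B\zeta+\int_0^tAe^\star$, Gronwall's inequality gives $\|e^\star\|\le1$. The scenario is therefore feasible.

The scenario on $[0,t_k)$ does not depend on $a_k$, so neither does the controller's input there. The player can thus choose
$$
b_k=\frac1\kappa\int_{t_{k-1}}^{t_k}\operatorname{sat}_{RU_k}(u)\,dt\in\tau_kU_k .
$$
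We have $\|x^\star-x\|\le\gamma+1$ and
$$
B\int_0^t(u^\star-u)=(x^\star-x)(t)-\int_0^tA(x^\star-x).
$$
Moreover, $u$ differs from its saturation by at most $\gamma$. Consequently
$$
\kappa\|z_k\|\le\|B^\dagger\|(1+\|A\|)(\gamma+1)+\gamma. \qquad\blacksquare
$$

If $A=A_r-BK$ and $B_r=B$, this reference is produced by the reference model with the command $r=v-Kx_r$. The lower bounds therefore apply within the model reference setting.

### B. A Bounded Ratio Forces Polyhedral Limits

*Proof of necessity in (a).* Every family is polyhedral when $m=1$, so let $m\ge2$. Suppose that $\Gamma$ is bounded. By Lemma 3, there is $D$ such that the player can keep $\|z\|\le D$ for any prescribed total duration.

*Step 1: an invariant set.* Let $K_R\subset D\mathbb B$ be the set of initial positions from which this can be done for total duration $R$. It contains $0$ and decreases with $R$. It is convex, because strategies can be averaged. Hence $K=\bigcap_R\overline{K_R}$ is nonempty, compact and convex.

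We claim that for every $z\in K$ and every announcement $(U,\tau,S)$,
$$
z+S-b\subset K\quad\text{for some }b\in\tau U. \tag{16}
$$
Choose $z_i\in K_{i+\tau}$ with $z_i\to z$. The first reply $b_i$ of a successful strategy from $z_i$ satisfies $z_i+S-b_i\subset K_i$. Any limit point of $(b_i)$ gives (16).

*Step 2: each regular normal gives a large facet of $K$.* Let $U\in\mathcal F$. Let $w$ be a *regular* boundary point of $U$, meaning that it has a unique outer unit normal $p$. The sets $\tau(U-w)$ increase with $\tau$. Their union is convex and has closure $\{v:p^\top v\le0\}$, so it contains the open half-ball
$$
H=\{v:p^\top v<0,\ \|v\|<\tfrac12\}.
$$
For any nonempty finite $S_0\subset H$, the set $S=\tau w+S_0$ is therefore a legal announcement when $\tau$ is large.

Apply (16) at a point $z\in K$ that maximizes $p^\top z$. Since $p^\top b\le\tau p^\top w$, the point $z'=z+\tau w-b$ satisfies
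$$
z'+S_0\subset K,\qquad p^\top z'\ge h_K(p).
$$
Let $S_0$ increase to a dense subset of $H$, and pass to a limit point of the bounded sequence of points $z'$. We obtain $z'+\overline H\subset K$ with $p^\top z'\ge h_K(p)$. Thus $K$ has a facet with normal $p$ that contains an $(m-1)$-dimensional ball of radius $\frac12$.

*Step 3: counting.* Facets with different normals have disjoint relative interiors. The surface area of $K$ is at most that of $D\mathbb B$. The regular normals of *all* members of $\mathcal F$ therefore form a finite set $\{p_1,\dots,p_N\}$, with $N\le c_mD^{m-1}$ for a constant $c_m$ depending only on $m$.

Every body is the intersection of its supporting half-spaces at regular boundary points [18, Sec. 2.2]. Hence each $U\in\mathcal F$ equals $\{v:p_i^\top v\le h_U(p_i),\ i=1,\dots,N\}$. ∎

The count also shows that, for $m\ge2$, a polyhedral family with $N$ distinct facet normals has $\sup_R\Gamma(R)\ge cN^{1/(m-1)}$, where $c>0$ depends only on the plant.

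### C. Curved Limits

*Proof of the lower bound in (b).* We first find $U\in\mathcal F$ and a segment $p(\theta)=p_0+\theta p_1$, $|\theta|\le1$, with two properties:

- the convex function $f(\theta)=h_U(p(\theta))$ is not affine;
- there is an $L$-Lipschitz map $w(\theta)\in U$, with $L\ge1$, such that $p(\theta)^\top w(\theta)=f(\theta)$.

Suppose that $\mathcal F$ is round, and take any $U\in\mathcal F$. Let $w,w'$ be maximizers for unit vectors $g,g'$. Roundness gives $\|w-w'\|^2\le2r_0g^\top(w-w')$. Adding the symmetric inequality yields $\|w-w'\|\le r_0\|g-g'\|$. So the second property holds on every segment that avoids $0$. If $h_U$ were affine on all such segments, then by continuity and $m\ge2$ it would be linear, and $U$ would be a point. Some segment therefore has both properties.

Suppose instead that $U$ is semialgebraic. Then $h_U$ is semialgebraic, so it is $C^2$ on a dense open set with finitely many components [19]. If its Hessian vanished there, the maximizer $\nabla h_U$ would take finitely many values on that set. By continuity of $h_U$, the body $U$ would be their convex hull, a polytope. Hence the Hessian is nonzero at some $p_0$. A short segment through $p_0$ in a suitable direction has both properties, with $w(\theta)=\nabla h_U(p(\theta))$.

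Now put
$$
\Delta=\tfrac12\big(f(1)+f(-1)\big)-f(0)>0,\qquad N=\lfloor(LR)^{1/3}\rfloor,\qquad \tau=\frac{N}{2L}.
$$
The adversary runs a symmetric random walk $\theta$ with steps $\pm1/N$, started at $0$. It stops when $|\theta|=1$ or after $2N^2$ steps. In each round it announces $S=\{\tau w(\theta\pm1/N)\}$. After the player has moved, it draws the next value $\theta'$ and chooses $a=\tau w(\theta')$. The diameter of $S$ is at most $1$, and the total duration is at most $N^3/L\le R$.

Conditionally on the past, $b$ is fixed and $p(\theta)^\top b\le\tau f(\theta)$. Therefore
$$
\mathbb E\big[p(\theta')^\top(z+a-b)\big]\ge p(\theta)^\top z+\tau\big(\mathbb Ef(\theta')-f(\theta)\big).
$$
The expected time for the walk to reach $\pm1$ is $N^2$, so it does so within $2N^2$ steps with probability at least $\frac12$. Summing over the rounds, and using the symmetry of the walk and the convexity of $f$, we get
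$$
\mathbb E\big[p(\theta_{\rm end})^\top z_{\rm end}\big]\ge\tau\big(\mathbb Ef(\theta_{\rm end})-f(0)\big)\ge\frac{\tau\Delta}{2}.
$$
Since $p(\theta)$ is bounded, some play ends with $\|z\|\ge cN$, where $c>0$ does not depend on $R$. Lemma 3 gives $\Gamma(R)\ge c'R^{1/3}$. ∎

### D. Limits of Changing Shape

*Proof of the lower bound in (c).* At position $z$, the adversary picks a unit vector $v\perp z$. It announces $\tau=1$, $S=\{\pm v/2\}$ and the centered ellipsoid with semi-axis $1$ along $v$ and all other semi-axes equal to $\delta=1/(16+16\|z\|)$.

Every reply satisfies $z^\top b\le\delta\|z\|\le\frac1{16}$. Hence
$$
\max_\pm\|z-b\pm v/2\|^2\ge\|z-b\|^2+\tfrac14\ge\|z\|^2+\tfrac18 .
$$
After $\lfloor R\rfloor$ rounds, $\|z\|^2\ge\lfloor R\rfloor/8$. Lemma 3 completes the proof. ∎

### E. Exact Input Constraints

*Proof of (d).* The first claim follows from Theorem 1 and $\Gamma\le\Gamma_0$.

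For the second, let $\ell^*A=\mu\ell^*$ with $\ell\ne0$ and $\operatorname{Re}\mu>-\lambda$. Assumption 1 gives $\ell^*B\ne0$. Fix $U\in\mathcal F$, and take $x(0)=0$, $d=\eta=0$ and $\phi_e=e^{-\lambda t}$. Let $\phi_u=\delta$ on $[0,1)$ and $\phi_u=0$ afterwards. Since $U$ has nonempty interior, there are two admissible inputs whose trajectories satisfy $\ell^*x^1(1)\ne\ell^*x^2(1)$.

Let $\chi$ be continuous, equal to $0$ on $[0,1]$ and equal to $1$ on $[2,\infty)$. For small $\delta$, the references $x_r^i=\chi x^i$ define two scenarios that are feasible for every $T$ and satisfy $\phi_u\le R\phi_e$.

These scenarios agree up to time $1$, and afterwards the input must vanish. A controller that respects the input constraint therefore produces the same state in both. But $e^{\lambda t}\|x_r^1-x_r^2\|\to\infty$, so $\|e\|/\phi_e$ is unbounded in one of them. ∎

## V. Hard Constraints and Performance Functions

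Theorem 1 gives exact constraint satisfaction when the controller is run on tightened envelopes. We state this for the norm constraints of [1].

**Corollary 1.** Let Assumption 1 hold, let $\mathcal F=\{\mathbb B\}$, and let $C$ be the constant of Theorem 1 (Case 1 if $m=1$, Case 2 otherwise). Let $\Phi_e,\Phi_u$ be positive and Lipschitz, with $\dot\Phi_e\ge-\lambda\Phi_e$. If $\mathcal A$ is stable, put $\phi_u=\Phi_u$. Otherwise assume $\Phi_u\ge\Phi_e$ and put $\phi_u=\Phi_u-\Phi_e$. Define
$$
\rho=\frac{\Phi_e}{C},\qquad
\phi_e=\begin{cases}\rho,&m=1,\\[2pt] \rho\min\{1,(\rho/\Phi_u)^{1/2}\},&m\ge2.\end{cases} \tag{17}
$$
If (F) holds for $(\phi_e,\phi_u)$ and $\|\eta\|\le\phi_e$, then the controller guarantees $\|e\|\le\Phi_e$ and $\|u\|\le\Phi_u$.

For $m\ge2$, if the exponent $1/2$ in (17) is lowered, then no controller without preview has this property, whatever the value of $C$.

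*Proof.* The choice (17) satisfies (4), so Theorem 1 gives the first claim.

For the second, suppose that an exponent $\sigma\in[0,\frac12)$ suffices. Take the constant envelopes $\Phi_e=\gamma$ and $\Phi_u=R+\gamma$, where $\gamma=cR^{1/3}$ lies below the lower bound of Theorem 2(b). Then $\phi_u\ge R$ and $\phi_e\asymp R^{(1-2\sigma)/3}\to\infty$. For large $R$, every scenario in Lemma 3 thus satisfies the tightened condition. The controller would satisfy (3) on all of them, contradicting the lower bound. ∎

**Remark 2 (Performance functions).** The functions used in [1] have the form
$$
\Phi(t)=\frac{\Phi^0-\Phi^\infty}{1+\kappa t^\nu}+\Phi^\infty .
$$
For $\nu\ge1$ they satisfy $\dot\Phi\ge-\nu\kappa^{1/\nu}\Phi$. If the plants are controllable, Assumption 1 holds for every $\lambda$, so Corollary 1 applies to these error envelopes.

**Remark 3 (The feasibility condition).** Condition (F) is not a closed-form inequality. For a given scenario it is a convex open-loop problem. It allows the actuator to drop out temporarily and the disturbance to exceed the available input, as long as some trajectory survives.

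When $m<n$, no condition that can be met merely by enlarging $\phi_u$ is sufficient. To see this, take $x_r=0$ and $d=\bar d\,v$, with a unit vector $v\perp\operatorname{im}B$. Inside the envelope, $\frac{d}{dt}v^\top x\ge\bar d-\|A\|\phi_e$. Every input therefore violates a constant envelope with $\|A\|\phi_e<\bar d$. In particular, the disturbance condition in [1, Corollary 1] needs an additional hypothesis for underactuated plants.

## VI. An Example

The constants can be small. Consider $\dot x=-ax+u+d$ in $\mathbb R^m$, with $a>\lambda$ and no measurement noise. Use $u=\phi_u\operatorname{sat}_U(-e/\phi_e)$ in a feasible scenario as in Section II-C. With $y=(x^\star-x)/\phi_e$ and $\hat y=-e/\phi_e$, we have $\|\hat y-y\|\le1$.

*Separate actuator limits.* Let $U(t)$ be a box. If $y_i>2$, then $w_i$ is at its upper limit, and so $\dot y_i<0$. The case $y_i<-2$ is symmetric. Thus $|e_i|\le3\phi_e$ for every $i$, whatever the value of $R$ and however the limits vary.

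*A shared norm limit.* Let $U=\mathbb B$. If $\|y\|>2$, the input is saturated along $\hat y$. The angle between $y$ and $\hat y$ is acute, with sine at most $1/\|y\|$. Hence
$$
\frac{d}{dt}\|y\|\le-(a-\lambda)\|y\|+\frac{R}{\|y\|^2},
$$
which gives
$$
\|e\|\le\Big(1+\max\Big\{2,\Big(\frac{R}{a-\lambda}\Big)^{1/3}\Big\}\Big)\phi_e .
$$
For $m\ge2$, Theorem 2 shows that no controller without preview improves this order, even with exact knowledge of the plant and unlimited online optimization.

## VII. Conclusion

Under Assumption 1, a saturated linear feedback with finitely many switches competes with every input chosen in hindsight. The loss is bounded exactly for polyhedral input limits. With at least two inputs, it has order $R^{1/3}$ for norm limits and other fixed non-polyhedral semialgebraic shapes, and order $R^{1/2}$ for arbitrarily changing shapes. In these cases, uncertainty in $A$, disturbances and measurement noise within the error envelope affect only the constants.

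The constants were not optimized and can grow quickly with $m$ and $J$. The exact order for fixed non-polyhedral shapes that are neither round nor semialgebraic remains open. So do exact input constraints when the slowest mode decays at exactly the rate $\lambda$, an unknown input matrix, and the benefit of a short preview.

## References

[1] P. Ghosh and S. Bhasin, "Model reference adaptive control with time-varying state and input constraints," arXiv:2508.21586, 2025.

[2] K. P. Tee, B. Ren, and S. S. Ge, "Control of nonlinear systems with time-varying output constraints," *Automatica*, vol. 47, 2011.

[3] A. L'Afflitto, "Barrier Lyapunov functions and constrained model reference adaptive control," *IEEE Control Syst. Lett.*, vol. 2, 2018.

[4] N. Hopfe, A. Ilchmann, and E. P. Ryan, "Funnel control with saturation: Linear MIMO systems," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[5] T. Berger, "Input-constrained funnel control of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 69, 2024.

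[6] F. Fotiadis and G. A. Rovithakis, "Input-constrained prescribed performance control for high-order MIMO uncertain nonlinear systems via reference modification," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[7] J. Ni, X. Huang, G. A. Rovithakis, and Y. Yan, "Low-complexity control under input saturation and performance constraints: A bidirectional modification scheme," arXiv:2609.00827, 2026.

[8] Y. Dong, Z. Guo, and T. Berger, "Prescribed-performance tracking under limited and degraded actuation," arXiv:2611.40837, 2026.

[9] J. Yoon, H. Hussain, and A. M. Annaswamy, "Feasibility of simultaneous input-output constraints for tracking in a class of LTI systems: Part I," arXiv:2610.02151, 2026.

[10] G. Goel and B. Hassibi, "Competitive control," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[11] G. Rote, "Pursuit-evasion with imprecise target location," in *Proc. 14th ACM-SIAM Symp. Discrete Algorithms*, 2003.

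[12] P. Dupuis and H. Ishii, "On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications," *Stochastics Stochastics Rep.*, vol. 35, 1991.

[13] P. Krejčí and A. Vladimirov, "Lipschitz continuity of polyhedral Skorokhod maps," *Z. Anal. Anwend.*, vol. 20, 2001.

[14] A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani, "Sensitivity to cumulative perturbations for a class of piecewise constant hybrid systems," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[15] S. Gutman, "Uncertain dynamical systems: A Lyapunov min-max approach," *IEEE Trans. Autom. Control*, vol. 24, 1979.

[16] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[17] E. M. Bronshteyn and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Math. J.*, vol. 16, 1975.

[18] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

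[19] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
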